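# On the Network Size Needed for Off-Policy Evaluation with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-evaluation (FQE) trains a network on logged transitions and uses the initial distribution only at the end, to average the network. We ask how accurate this average can be when the network has $W$ quantized weights and is trained on $n$ transitions. Under Hölder completeness and a finite concentration coefficient, we determine the minimax error up to logarithms for every $n$, $W$, smoothness and dimension. No regularity of the sampling distribution is assumed. For Lipschitz problems in dimension two and the customary size $W=\sqrt n$, the answer is $n^{-7/20}$, whereas the known bound is $n^{-1/4}$. The optimal rate is attained by a random, unbiased compression of an undersmoothed fit.

## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from data collected by other policies. For FQE with ReLU networks of fixed depth and $W\asymp n^{d/(d+2\beta)}$ quantized weights, Anonymous (2020) gives an error bound of order $n^{-\beta/(d+2\beta)}$. Here $\beta$ is the smoothness and $d$ is the state-action dimension.

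That network size is chosen to make the whole Q-function accurate, although only an average of the network is reported. Moreover, the network is trained without the initial distribution $\rho$, so one network serves every $\rho$ that the data cover. This raises a question: *how accurate can the values read from such a network be, given its size?*

With $\tau=\beta/d$, we show that the answer, up to logarithmic factors, is

$$\psi(n,W)=n^{-(\tau\wedge\frac12)}+W^{-\alpha}+(nW)^{-\frac{\tau}{2\vee(2\tau+1)}}+(n^2W^3)^{-\frac{\tau}{2\tau+4}},$$

where

$$\frac1\alpha=\max\Big\{\frac{2}{2\tau+1},\ \frac{1-2\tau}{\tau},\ \frac{2(1-\tau)}{3\tau}\Big\}.$$

Since $\alpha>\tau$, a network can carry values more accurately than its best approximation error $W^{-\tau}$ suggests. At the size used by Anonymous (2020), $\psi$ improves on the earlier bound by a power of $n$ for every $\beta$ and $d$.

**Outline.** Section 2 fixes the setting and reviews earlier work. Section 3 gives the algorithm and three propositions, which combine into Theorem 1. Section 4 discusses limitations. Proofs are in the appendix.

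## 2 Background and Related Literature

### 2.1 Off-Policy Evaluation Problem

Consider a Markov decision process (MDP) with state-action space $\mathcal X=\mathcal S\times\mathcal A=[-1/2,1/2]^d$, where $\dim\mathcal S\ge1$, and discount $\gamma\in[0,1)$. Rewards are bounded by $1-\gamma$ in absolute value, so $V_{\max}=1$. The evaluation policy $\pi$ induces a Markov kernel $P^\pi$ on $\mathcal X$. With mean reward $r$, the Bellman operator is $T^\pi f=r+\gamma P^\pi f$, and $Q^\pi$ is its fixed point. An initial state distribution and $\pi$ induce a law $\rho$ on $\mathcal X$, whose value is $v^\pi(\rho)=\int Q^\pi d\rho$.

The data are $n$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\mu$. A *learner* is a possibly randomized map from the data and $\pi$ to a function $F$. It knows $\beta,d,\gamma$, but neither $\mu$ nor $\rho$. Its estimate of $v^\pi(\rho)$ is $\int F\,d\rho$.

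**Additional Notations.** We write $\nu(f)=\int f\,d\nu$, $\|f\|_\nu^2=\nu(f^2)$ and $\operatorname{rms}(Z)=(\mathbb EZ^2)^{1/2}$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, $W$, $\mu$ or the accuracy $\epsilon$. The symbol $\lessapprox$ also hides a fixed power of $\log(1/\epsilon)$.

### 2.2 Related Literature

Analyses of neural FQE bound the value error through the $L_2$ errors of the regressions (Anonymous, 2020; Nguyen-Tang et al., 2021; Ji et al., 2022). They therefore stop at the regression rate. The closest improvement is by Wang et al. (2024), for finite horizons and densities bounded above and below. Without smoothness of the density ratios, their linear sieve of dimension $W$ has error $W^{-\tau}+n^{-1/2}+W/n$ up to logarithms, which gives the root-$n$ rate when $\tau>1$. For one-step problems, fast rates are available from matching (Holzmann and Meister, 2024) and ridge weights (Hirshberg et al., 2019). The latter idea underlies our first stage.

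Size constraints are well understood when the error is a norm. With $B$ bits, the $L_2$ rate is $B^{-\tau}+n^{-\tau/(2\tau+1)}$ (Zhu and Lafferty, 2015). Sharp results for networks include Nagler (2026) and Li et al. (2026). We know of no earlier characterization for averages against a distribution unknown during training.

Several of our ingredients have precedents.

- The exponent $\tau+1/2$ appears in randomized quadrature (Bakhvalov, 1959).
- The conflict between estimating a function and estimating all its averages goes back to Bickel and Ritov (2003). See also Derumigny and Schmidt-Hieber (2023).
- Products of sample size and bits arise in distributed estimation. We use a version of the sub-Gaussian argument of Barnes et al. (2020).
- Our compression combines Maurey sampling (Pisier, 1981) with CountSketch (Charikar et al., 2002).
- We implement it by digitizing the input, as in Vardi and Shamir (2020), on a shifted grid, as in Voigtlaender and Petersen (2019).

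### 2.3 Deep ReLU Networks

Let $\sigma(t)=t\vee0$. For $W\ge2$, let $\mathcal F(W)$ consist of the functions bounded by $2$ that are realized by ReLU networks with at most $L$ layers and $W$ nonzero weights and biases. These parameters must lie in

$$[-W^{q},W^{q}]\cap2^{-q\lceil\log_2W\rceil}\mathbb Z .$$

The integers $L$ and $q$ are sufficiently large constants depending only on $\beta$ and $d$.

After unused neurons are deleted, a network is specified by at most $W$ positions and values. Hence

$$\log|\mathcal F(W)|\lesssim W\log W.\tag{1}$$

### 2.4 Regularity of the regression functions

Let $\mathcal G(\beta,d,R)$ be the Hölder ball of radius $R$ on $\mathcal X$. All derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $R$. Those of the highest order are Hölder continuous with constant $R$ and exponent $\beta-\lceil\beta\rceil+1$.

## 3 Fitted Q-Evaluation with Unbiased ReLU Networks

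### 3.1 Algorithm

Fix an accuracy $\epsilon$ and put $J=\epsilon^{-1/\tau}$. We place $\mathcal X$ inside $[0,1)^d$ by halving it and applying a random shift. Level $j$ consists of the $N_j=2^{jd}$ half-open dyadic cubes of side $2^{-j}$. We use levels $0,\dots,\bar j$, where $\bar j$ is the first level with $N_{\bar j}\ge J$.

For a cube $I$ of level $j$ with lower corner $x_I$, let $\phi_I(x)$ list the monomials of degree less than $\beta$ in $2^j(x-x_I)$. Set it to zero outside $I$, and scale it by a constant so that $|\phi_I|\le1$. Write $f_\theta=\sum_I\langle\theta_I,\phi_I\rangle$. Given $m$ pairs $(x_i,y_i)$, define

$$\hat\theta=\arg\min_\theta\ \frac1m\sum_{i=1}^m(f_\theta(x_i)-y_i)^2+\sum_j\lambda_j\sum_{I\text{ of level }j}|\theta_I|^2,\qquad\lambda_j=\epsilon^2N_j^{2\tau-1}.\tag{2}$$

**Algorithm 1: FQE with unbiased compression**

> **Require:** data, policy $\pi$, accuracy $\epsilon$, number of iterations $K$.
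> Set $Q_0=0$ and form $K$ disjoint folds of size $m=\lfloor n/K\rfloor$.
> **For** $k=1,\dots,K$:
> 1. On fold $k$, set $y_i=r_i+\gamma\int Q_{k-1}(s_i',a)\,\pi(da|s_i')$.
> 2. Compute $\hat\theta$ by (2).
> 3. Compress $f_{\hat\theta}$ into a random network $Q_k$, as in Appendix A.2.
>
> **Output:** $Q_K$.

The fit has about $J$ coefficients, usually far more than the network can store. Truncating them would cause a bias of order $W^{-\tau}$. The compression instead introduces errors of mean zero, which largely cancel under any fixed covered distribution.

### 3.2 Finite-Sample Error Bound

We use the two assumptions of Anonymous (2020). In the second we keep only the evaluation policy, which is all that the earlier proof uses.

**Assumption 3.1 (Completeness).** Every quantized ReLU network $f$ with $\|f\|_\infty\le1$ satisfies $T^\pi f\in\mathcal G(\beta,d,1)$.

**Assumption 3.2 (Concentration).** With $\kappa_t=\|d(\rho(P^\pi)^t)/d\mu\|_\infty$, we have $(1-\gamma)\sum_{t\ge0}\gamma^t\kappa_t\le\kappa$.

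Fix $\kappa\ge3$. The *risk* of a learner is

$$\sup\ \operatorname{rms}\big(\rho(F)-v^\pi(\rho)\big),$$

where the supremum is over all MDPs, $\pi$, $\mu$ and $\rho$ satisfying both assumptions. Let $\mathcal R(n,W)$ be the infimum of the risk over learners with values in $\mathcal F(W)$.

We first observe that FQE needs only the signed averages of its regression errors to be small.

**Proposition 1 (Propagation of signed errors).** *Suppose that $\operatorname{rms}\big(\nu(Q_k-T^\pi Q_{k-1})\big)\le c\epsilon'$ for every $k$, every $c\ge1$ and every probability measure $\nu\le c\mu$. If $Q_0=0$, then*

$$\operatorname{rms}\big(\rho(Q_K)-v^\pi(\rho)\big)\le\frac{\kappa\epsilon'}{1-\gamma}+\gamma^K .$$

The next two propositions identify the resources needed for accuracy $\epsilon$. Put

$$n^*(\epsilon)=\epsilon^{-2}+J,\qquad E_n=\frac{J^2}{n}+J\epsilon^2,$$

$$W^*(n,\epsilon)=\epsilon^{-\frac2{2\tau+1}}+\frac{J}{n\epsilon^2}+E_n+\Big(\frac{E_n}{\epsilon}\Big)^{2/3}.$$

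In both propositions, $\epsilon$ is below a sufficiently small constant $\epsilon_0$.

**Proposition 2.** *Let $x\sim\mu$ and $|y|\le2$. Suppose that $f=\mathbb E[y|x]$ lies in $\mathcal G(\beta,d,3)$ and $\|f\|_\infty\le1+\gamma$. Given $m\ge Cn^*(\epsilon)\log^4(1/\epsilon)$ samples, lines 2–3 of Algorithm 1 return a network $F$ such that:*

1. *$F$ is bounded by $2$ and has depth at most $L$. It has $\lessapprox W^*(m,\epsilon)$ nonzero weights, each with $O(\log(1/\epsilon))$ binary digits.*
2. *Every probability measure $\nu\le c\mu$ satisfies $\operatorname{rms}(\nu(F-f))\lessapprox c\epsilon$.*

The difficulty is to keep an unbiased compression bounded while $\mu$ may concentrate on many small sets. We sample the large coefficients through a telescoping sum of soft thresholds. We hash the small ones onto a sparse set of cubes, from which the cubes of large mass can be removed cheaply.

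**Proposition 3.** *Suppose that a learner has risk at most $\epsilon$ and takes values in a fixed set of at most $e^B$ functions bounded by $2$, where $B\ge1$. Then, with constants independent of $B$,*

$$n\gtrsim n^*(\epsilon),\qquad B\log(1/\epsilon)\gtrsim W^*(n,\epsilon),\qquad\epsilon^2+\sup\mathbb E\|F-Q^\pi\|_\mu^2\gtrsim J/n .$$

The proof bounds the mean square of $F$ from both sides. A function with few bits must oscillate strongly to be nearly unbiased. It also has too few bits to avoid oscillating on a hidden set of heavy atoms, where averaging cancels less. This tension produces the last term of $\psi$.

**Theorem 1.** *There is a constant $C$, depending only on $\beta,d,\gamma,\kappa$, such that for all $n,W\ge2$,*

$$\frac{\psi(n,W)}{C\log^C(nW)}\le\mathcal R(n,W)\le C\log^C(nW)\,\psi(n,W).$$

*Proof.* Expanding the definitions gives $n^*(\epsilon)\asymp\epsilon^{-1/(\tau\wedge1/2)}$ and

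$$W^*(n,\epsilon)\asymp\epsilon^{-1/\alpha}+n^{-1}\epsilon^{-\frac{2\vee(2\tau+1)}\tau}+\Big(n^{-2}\epsilon^{-\frac{2\tau+4}\tau}\Big)^{1/3}.$$

Thus $n\gtrsim n^*$ and $W\gtrsim W^*$ together say that $\epsilon\gtrsim\psi(n,W)$. All powers of $1/\epsilon$ here are positive. Logarithmic slack in either condition therefore changes $\epsilon$ only by a logarithmic factor.

The lower bound follows from Proposition 3 and (1). Here $n\gtrsim n^*$ ensures that $\log(1/\epsilon)\lesssim\log n$, and risks above $\epsilon_0$ need no argument because $\psi\le4$.

For the upper bound, take $\epsilon=C'\log^{C'}(nW)\psi(n,W)$ with $C'$ large. If $\epsilon\ge\epsilon_0$, output zero. Otherwise run Algorithm 1 with $K=\lceil\log(1/\epsilon)/(1-\gamma)\rceil$. Fold $k$ is independent of $Q_{k-1}$, and its regression function is

$$T^\pi Q_{k-1}=2T^\pi(Q_{k-1}/2)-T^\pi0 .$$

This function lies in $\mathcal G(\beta,d,3)$ and is bounded by $1+\gamma$. Proposition 2 applies conditionally on $Q_{k-1}$, and our choice of $\epsilon$ gives $Q_k\in\mathcal F(W)$. Proposition 1 finishes the proof. □

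Three consequences follow, each up to logarithms.

- **The customary size.** For $W\asymp n^{d/(d+2\beta)}$, the optimal error is $n^{-\omega\tau/(2\tau+1)}$, where
$$\omega=\min\Big\{\tau+1,\ \frac{4\tau+5}{2\tau+4},\ \frac{2\tau+2}{2\tau+1}\Big\}>1 .$$
For $\beta=1$ and $d=2$, this is $n^{-7/20}$. In that case the earlier accuracy $n^{-1/4}$ needs only $n^{1/4}$ weights.
- **The parametric rate.** Error $n^{-1/2}$ is attainable exactly when $\beta\ge d/2$ and $W\ge n^{d/(2\beta)}$.
- **The Q-function.** By the last inequality of Proposition 3, a learner that estimates $Q^\pi$ at the regression rate $n^{-\beta/(d+2\beta)}$ cannot estimate the values at a faster rate.

## 4 Discussion

We have characterized how sample size and network size jointly limit the values that a Q-network can report. Improving on the regression rate requires giving up the best estimate of the Q-function.

We have not optimized the logarithms, the depth, or the dependence on $\gamma$ and $\kappa$. Our networks are bounded by $2V_{\max}$, which leaves room for errors of mean zero. The lower bound uses discrete sampling distributions, so a regular density may allow a better rate. Finally, our networks are constructed explicitly, and we do not know whether gradient training can achieve the same cancellation.

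## Appendix A. Proofs

### A.1. Proof of Proposition 1

Let $e_k=Q_k-T^\pi Q_{k-1}$. Iterating $Q_k-Q^\pi=e_k+\gamma P^\pi(Q_{k-1}-Q^\pi)$ gives

$$Q_K-Q^\pi=\sum_{t=0}^{K-1}\gamma^t(P^\pi)^te_{K-t}-\gamma^K(P^\pi)^KQ^\pi .$$

Integrate against $\rho$. Each measure $\rho(P^\pi)^t$ is deterministic and at most $\kappa_t\mu$. The claim follows from Minkowski's inequality and $|Q^\pi|\le1$. □

### A.2. Proof of Proposition 2

**Notations.** Let $\ell\asymp\log(1/\epsilon)$ be an even integer. Choose its constant so large that $\bar j+1\le\ell$ and all union bounds below, over polynomially many events of probability $O(e^{-\ell})$, cost $O(\epsilon^2)$. We call an event *likely* if it fails with probability $O(\epsilon^2)$. We may assume $m\ge\ell^4n^*$.

Put $w=W^*(m,\epsilon)$ and $\eta=1\wedge\epsilon\sqrt w$. The definition of $W^*$ gives

$$w^{-\tau}\le\eta,\qquad J/m\le w\epsilon^2,\qquad E_m\le w\eta.\tag{3}$$

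Let $j_0$ be the largest level $j\le\bar j$ with $N_j\le w$. Cubes of levels above $j_0$ are called *fine*.

**Setup.** The change of variables is $x\mapsto x/2+\frac14\mathbf 1+u$. The shift $u\in[0,1/2)^d$ is independent of the data, and its law is specified in Step 5. Until then we condition on it.

Extend $f$ to $[0,1]^d$ with Hölder norm $O(1)$. On each cube, take the Taylor polynomial at its corner and subtract that of its parent, if it has one. The resulting coefficients $\theta^*$ satisfy $\|f-f_{\theta^*}\|_\infty\lesssim\epsilon$ and belong to

$$\Theta=\{\theta:\ |\theta_I|\le C_0N_j^{-\tau}\text{ for every level }j\text{ and cube }I\text{ of that level}\},$$

where $C_0$ depends only on $\beta$ and $d$.

**Step 1: The ridge fit.** Stack the features into a vector $\phi$, of dimension $O(J)$. Let $\Lambda$ be the diagonal penalty matrix, and set

$$\Sigma=\mu(\phi\phi^\top),\qquad\Gamma=\frac1m\sum_i\phi(x_i)\phi(x_i)^\top+\Lambda,\qquad\|\theta\|_\Gamma^2=\theta^\top\Gamma\theta .$$

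Since $1/\lambda_j\lesssim n^*$, we have $\phi^\top\Lambda^{-1}\phi\lesssim\ell n^*$. Apply Lemma 1 to the matrices $(\Sigma+\Lambda)^{-1/2}(\phi(x_i)\phi(x_i)^\top+\Lambda)(\Sigma+\Lambda)^{-1/2}$. It is then likely that

$$\|f_\theta\|_\mu^2\le2\|\theta\|_\Gamma^2\quad\text{for all }\theta.\tag{4}$$

Let $\mu_m$ be the empirical law of the $x_i$, and put $\hat\mu_I=2\mu_m(I)+1/N_{\bar j}$. These numbers sum to at most $3$ on each level. By Chernoff's inequality, it is likely that $\mu(I)\le\hat\mu_I$ for all $I$. Condition on a design with this property and (4).

Write $\hat\theta=\bar\theta+\zeta$, where $\bar\theta$ is the conditional mean. The vector $\bar\theta$ solves (2) with $f(x_i)$ in place of $y_i$. That objective is $O(\ell\epsilon^2)$ at $\theta^*$, so

$$\bar\theta^\top\Lambda\bar\theta+\|\bar\theta-\theta^*\|_\Gamma^2+\|f_{\bar\theta}-f\|_\mu^2\lesssim\ell\epsilon^2.\tag{5}$$

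By Hoeffding's lemma, $\langle v,\zeta\rangle$ is sub-Gaussian with variance proxy $O(v^\top\Gamma^{-1}v/m)$ for every $v$. For $v=\nu(\phi)$, (4) gives $\langle v,\theta\rangle^2\le2c\|\theta\|_\Gamma^2$ for all $\theta$. Hence $v^\top\Gamma^{-1}v\le2c$, and

$$\mathbb E\,\nu(f_\zeta)^2\lesssim c/m\le c\epsilon^2.\tag{6}$$

Next take for $v$ the coordinate vectors and the columns of $\Gamma^{1/2}$. It is likely that

$$|\zeta_I|^2\lesssim\frac{\ell}{m\lambda_j}\ \text{ for all }I,\qquad\|\zeta\|_\Gamma^2\lesssim\frac{\ell J}m,\qquad\|f_\zeta\|_\infty\lesssim\ell^{-1/2}.\tag{7}$$

The third bound follows from the first by summing over levels. In Steps 2–5 we condition on data satisfying (7).

**Step 2: Two properties of the fit.** By (5) and (7), the squared coefficients on level $j$ have sum

$$\lessapprox\frac{\epsilon^2+N_j/m}{\lambda_j}=N_j^{1-2\tau}+\frac{N_j^{2-2\tau}}{m\epsilon^2}.$$

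On a fine level, $w<N_j\lesssim J$, so the first term is $O(w^{1-2\tau}+J\epsilon^2)$. If $\tau\le1$, the second term is $O(J^2/m)$. If $\tau>1$, it is at most $w^{2-2\tau}\le w^{1-\tau}$. In all cases (3) yields

$$\sum_{I\text{ fine}}|\hat\theta_I|^2\lessapprox w\eta.\tag{8}$$

Let $\theta^\circ$ be the point of $\Theta$ nearest to $\hat\theta$ in $\|\cdot\|_\Gamma$. Let $H$ be the part of $f_{\theta^\circ}$ on levels at most $j_0$. Then $\|H-f_{\theta^\circ}\|_\infty\lesssim w^{-\tau}$. Since $\theta^*\in\Theta$, (3)–(5) and (7) give

$$\|f_{\hat\theta}-H\|_\mu^2\lessapprox\epsilon^2+J/m+w^{-2\tau}\lesssim w\epsilon^2.\tag{9}$$

**Step 3: Sampling the large coefficients.** Call a fine cube *heavy* if $\hat\mu_I>\eta/w$. Each level has at most $3w/\eta$ heavy cubes. Call a fine cube *marked* if it is heavy or if $|\hat\theta_I|>\eta\ell^{-3}$. By (8) and the count of heavy cubes,

$$\sum_{I\text{ marked}}|\hat\theta_I|\lessapprox w.\tag{10}$$

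Let $\theta'$ equal $\hat\theta$ on unmarked fine cubes and zero elsewhere. Put $G=f_{\hat\theta}-f_{\theta'}$ and $g=G-H$. Since $\|f_{\theta'}\|_\infty\le\eta\ell^{-2}$, (9) gives $\|g\|_\mu^2\lessapprox w\epsilon^2$.

Let $G_j$ be the part of $G$ on levels at most $j$. For a cube $I$ of level $j\ge j_0$, let $t_I$ be the sum of $|\hat\theta_{I'}|$ over marked cubes $I'\subsetneq I$. Then $|G-G_j|\le t_I$ on $I$. Define the soft threshold

$$U_j=\operatorname{sign}(G_j-H)\,\big(|G_j-H|-t_I\big)_+\quad\text{on }I .$$

On $I$ it satisfies $|U_j|\le|g|$ and $|U_j-g|\le2t_I$. Also $U_{\bar j}=g$.

For a fine cube $I$ of level $j$ with parent $I^+$, put $D_I=(U_j-U_{j-1})1_I$. Then

$$G=H+U_{j_0}+\sum_{I\text{ fine}}D_I,\qquad|D_I|\le2|g|\wedge4t_{I^+}.$$

Draw independent Bernoulli variables $b_I$ with means $p_I=1\wedge(4\ell^2t_{I^+}+w\hat\mu_I)$, and set

$$F_1=H+U_{j_0}+\sum_{I\text{ fine}}\frac{b_I}{p_I}D_I .$$

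Then $\mathbb EF_1=G$. Whenever $p_I<1$, we have $|D_I|/p_I\le\ell^{-2}$, so $\|F_1-G\|_\infty\le1/\ell$. By (10), $\sum_Ip_I\lessapprox w$, so it is likely that $\lessapprox w$ cubes are drawn. Finally, Cauchy–Schwarz gives

$$\operatorname{Var}\nu(F_1)\le\sum_{p_I<1}\frac{c^2\mu(I)\,\mu(D_I^2)}{w\hat\mu_I}\le\frac{4c^2\ell\,\|g\|_\mu^2}{w}\lessapprox c^2\epsilon^2.\tag{11}$$

**Step 4: Hashing the small coefficients.** Index the cubes of each fine level by concatenating the binary digits of their corners. Since $|\theta'_I|^2\le\eta\ell^{-6}$, we can cut each level greedily into intervals $\mathcal B$ of indices such that

$$\sum_{I\in\mathcal B}|\theta'_I|^2\le2\eta\ell^{-6}.$$

By (8), $\lessapprox w$ intervals suffice.

Choose a prime $p_*>N_{\bar j}\vee4/\eta$ of size polynomial in $1/\epsilon$. For each interval, independently draw a uniform polynomial of degree less than $\ell$ modulo $p_*$, and evaluate it at the indices of the interval. Map $\lfloor\eta p_*/2\rfloor$ residues to $+1$, equally many to $-1$, and the rest to $0$. This gives symmetric, $\ell$-wise independent variables $\xi_I$ with $p:=\mathbb E\xi_I^2\in[\eta/2,\eta]$. Define

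$$S_{\mathcal B}=\frac1p\sum_{I\in\mathcal B}\xi_I\theta'_I,\qquad F_2=\sum_{\mathcal B}\ \sum_{I\in\mathcal B\text{ not heavy}}\xi_I\langle S_{\mathcal B},\phi_I\rangle .$$

Since $\theta'$ vanishes on heavy cubes, $\mathbb EF_2=f_{\theta'}$. By Lemma 2, applied to each coordinate, it is likely that every interval satisfies

$$|S_{\mathcal B}|\lesssim p^{-1}\Big(\sqrt{\ell p\eta\ell^{-6}}+\ell\eta\ell^{-3}\Big)\lesssim\ell^{-2}.$$

Then $\|F_2\|_\infty\lesssim1/\ell$. By the same lemma, it is likely that only $\lessapprox w$ heavy cubes have $\xi_I\ne0$. We call these cubes *exceptions*.

For the variance, put $v_I=\nu(\phi_I)$ if $I$ is not heavy, and $v_I=0$ otherwise. Then $|v_I|\le c\eta/w$, and the $|v_I|$ sum to at most $1$ on each level. An interval contributes $p^{-1}\sum_{I,I'\in\mathcal B}\xi_I\xi_{I'}\langle v_I,\theta'_{I'}\rangle$ to $\nu(F_2)$. By four-wise independence and symmetry, the variance of this contribution is at most

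$$\frac1p\sum_{I}|v_I|^2|\theta'_I|^2+2\sum_{I\ne I'}|v_I|^2|\theta'_{I'}|^2\lesssim\eta\sum_{I\in\mathcal B}|v_I|^2 .$$

Different intervals are independent, so

$$\operatorname{Var}\nu(F_2)\lesssim\ell c\eta^2/w\le\ell c\epsilon^2.\tag{12}$$

Thus $F_0=F_1+F_2$ has mean $f_{\hat\theta}$, and it is likely that $\|F_0-f_{\hat\theta}\|_\infty\lesssim1/\ell$.

**Step 5: Realizing $F_0$ by a network.** The function $F_0$ is described by $\lessapprox w$ records:

- two polynomials and at most two thresholds for each cube of level $j_0$ and each drawn cube;
- the vector $S_{\mathcal B}$ and the $\ell$ hash coefficients for each interval;
- the index of each exception.

All stored numbers are bounded by a fixed power of $1/\epsilon$, by (5), (7) and $p_I\ge1/N_{\bar j}$. We can therefore fix $k_0\asymp\log(1/\epsilon)$ in advance so that truncating these numbers and the input to $k_0$ binary places changes $F_0$ by at most $\epsilon$. Take $k_0\ge\bar j$, so that truncation preserves the cubes containing the input. Also take it to be a multiple of $\lfloor\log_2w\rfloor$.

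The network first extracts $k_0$ digits of each coordinate, $\lfloor\log_2w\rfloor$ at a time. Each stage compares the current remainder $z$ with at most $w$ equally spaced thresholds $t$, using

$$\sigma\big((z-t)/\delta+1\big)-\sigma\big((z-t)/\delta\big).$$

Here $\delta\asymp\epsilon^22^{-k_0}$ is a power of two. The new digits and remainder are linear in $z$ and these comparisons. There are $O(1)$ stages, because $w\ge\epsilon^{-2/(2\tau+1)}$.

Extraction is exact unless some coordinate lies in $(t-\delta,t)$ for a multiple $t$ of $2^{-k_0}$. Let $Z_u\subset\mathcal X$ be this exceptional set of inputs. Draw each coordinate of $u$ uniformly from $\delta\mathbb Z\cap[0,1/2)$. Every input then lies in $Z_u$ with probability $O(\epsilon^2)$, so $\mathbb E\nu(Z_u)\lesssim\epsilon^2$.

The network next retrieves its records. Each record is selected by two comparisons of a cube index with constants. On each level, at most one record of each kind is selected. Its digits are therefore sums of selection indicators. This takes constant depth and $\lessapprox w$ weights.

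It remains to evaluate the hashes, polynomials and soft thresholds, and to sum over levels. This takes a bounded number of rounds of the operations in Lemma 3, on $\ell^{O(1)}$ digits. It thus needs constant depth and $\ell^{O(1)}$ weights.

Finally, convert the output digits to a number $z$ and clip it by $\sigma(z+2)-\sigma(z-2)-2$. Call the result $F$. Its depth depends only on $\beta$ and $d$. If the bounds on the number or magnitude of the records fail, return $F=0$ instead. This proves part 1.

**Step 6: Collecting the errors.** On the likely events, and for small $\epsilon$,

$$|f+f_\zeta+(F_0-f_{\hat\theta})|\le1+\gamma+O(\ell^{-1/2})\le2 .$$

The function inside the absolute value is $F_0-(f_{\bar\theta}-f)$. Hence clipping changes $F_0$ by at most $|f_{\bar\theta}-f|$, and

$$|\nu(F-f)|\le|\nu(f_\zeta)|+|\nu(F_0-f_{\hat\theta})|+2c\|f_{\bar\theta}-f\|_\mu+\epsilon+4\nu(Z_u).$$

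By (5), (6), (11), (12) and the bound on $\mathbb E\nu(Z_u)$, these events contribute $\lessapprox c^2\epsilon^2$ to the mean square error. Their complement contributes $O(\epsilon^2)$, since $|F-f|\le4$. □

### A.3. Proof of Proposition 3

**Setup.** For $N\ge1$, choose points $x^0,\dots,x^N\in\mathcal X$ with distinct states and mutual distances $\gtrsim N^{-1/d}$. At the state of $x^j$, let $\pi$ choose the action of $x^j$. Every transition leads to the state of $x^0$.

Put $h=c_0N^{-\tau}$. For $z\in\{\pm1\}^N$, disjoint smooth bumps give a mean reward with $r(x^0)=0$ and $r(x^j)=hz_j$. For small $c_0$, it lies in $\mathcal G(\beta,d,(1-\gamma)/2)$. Let the rewards take the values $\pm(1-\gamma)$. Then $T^\pi f=r+\gamma f(x^0)$, so Assumption 3.1 holds and $Q^\pi=r$.

Draw $z$ uniformly. Independently draw $M=\lceil\sqrt B/\epsilon\rceil$ indices $S=(S_1,\dots,S_M)$, uniformly with replacement from $\{1,\dots,N\}$. Set

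$$\mu=\frac13\Big(\delta_{x^0}+\frac1N\sum_{j=1}^N\delta_{x^j}+\frac1M\sum_{i=1}^M\delta_{x^{S_i}}\Big).$$

Write $F_j=F(x^j)$, $e_j=F_j-hz_j$ and $A=\mathbb E\frac1N\sum_{j=1}^NF_j^2$.

Fix $z$ and $S$. Let $\rho$ put mass $1/N$ on each point of any subset of $\{x^1,\dots,x^N\}$, and its remaining mass on $x^0$. This law is induced by $\pi$ and has $\kappa_t\le3$ for all $t$. The same holds if we put mass $1/M$ on each of a subset of the $M$ draws. Taking the difference of two such laws, and correcting the mass at $x^0$ with a third, gives

$$\operatorname{rms}\Big(\frac1N\sum_ja_je_j\Big)\le3\epsilon,\qquad\operatorname{rms}\Big(\frac1M\sum_ia_i'e_{S_i}\Big)\le3\epsilon.\tag{13}$$

This holds conditionally on $(z,S)$, for all coefficients $a_j,a_i'\in\{0,\pm1\}$.

**Step 1: Upper bounds on $A$.** Clearly $A\le4$. Square (13) and average over independent uniform signs as coefficients. This gives

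$$A\le2h^2+18N\epsilon^2,\qquad\mathbb E\frac1M\sum_iF_{S_i}^2\le2h^2+18M\epsilon^2 .$$

For a fixed $g:\{1,\dots,N\}\to[0,1]$ with mean $\bar g$, the inequality $e^{-g}\le1-g/2$ implies

$$\mathbb E\exp\Big(M\bar g/2-\sum_ig(S_i)\Big)\le1 .$$

Apply Lemma 4 to the functions $g=F^2/4$, as $F$ ranges over the possible outputs. We obtain $A\le4h^2+36M\epsilon^2+8B/M$. Altogether,

$$A\lesssim h^2+\min\{1,\ N\epsilon^2,\ \epsilon\sqrt B\}.\tag{14}$$

**Step 2: Lower bounds on $A$.** Assume $h\ge12\epsilon$. The set $\mathcal L=\{j\ge1:\mu(x^j)\le1/N\}$ has at least $N/2$ elements. Put $\hat z_j=\mathbb E[z_j\mid\text{data},S]$. Given the data and $S$, the output $F$ is independent of $z$. Taking $a_j=z_j1_{\mathcal L}(j)$ in (13) therefore gives

$$\mathbb E\sum_{j\in\mathcal L}\hat z_jF_j=\mathbb E\sum_{j\in\mathcal L}z_jF_j\ge N(h/2-3\epsilon)\ge Nh/4.\tag{15}$$

Condition on $S$ and the sampled locations, and let $n_j$ count the visits to $x^j$. The $\hat z_j$ are then independent and symmetric. Explicitly,

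$$\hat z_j=\tanh\Big(Y_j\operatorname{artanh}\frac h{1-\gamma}\Big),$$

where $Y_j$ is the sum of the reward signs at $x^j$. Hence $|\hat z_j|\le1\wedge Ch|Y_j|$. Given $z_j$, the variable $Y_j$ has mean $O(n_jh)$ and sub-Gaussian fluctuations of order $\sqrt{n_j}$. It follows that $\hat z_j$ is sub-Gaussian with variance proxy $C(1\wedge n_jh^2)$.

In particular, $\sum_j\mathbb E\hat z_j^2\lesssim nh^2$. Cauchy–Schwarz in (15) yields

$$A\gtrsim N/n.\tag{16}$$

Now put $V=C(1\wedge h^2\max_{j\in\mathcal L}n_j)$. Suppose $V>0$. For each $t>0$ and each possible output $g$, the variable

$$Z_g=\frac tV\sum_{j\in\mathcal L}g(x^j)\hat z_j-\frac{t^2}{2V}\sum_{j\in\mathcal L}g(x^j)^2$$

has conditional exponential moment at most $1$. Apply Lemma 4 conditionally, multiply by $V/t$, and take expectations. When $V=0$, all the relevant $\hat z_j$ vanish, so in either case

$$\mathbb E\sum_{j\in\mathcal L}\hat z_jF_j\le\frac{tNA}2+\frac{B\,\mathbb EV}t .$$

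Optimizing over $t$ and using (15) gives $A\gtrsim Nh^2/(B\,\mathbb EV)$. For $j\in\mathcal L$ we have $\mathbb E[e^{n_j}\mid S]\le e^{2n/N}$. Lemma 4 thus gives $\mathbb E\max_{j\in\mathcal L}n_j\le2n/N+\log N$. Therefore

$$A\gtrsim\frac1B\Big(Nh^2+\frac{N^2}{n+N\log N}\Big).\tag{17}$$

**Step 3: Choosing $N$.** First take the largest $N$ with $h\ge12\epsilon$. Then $N\asymp J$ and $h\asymp\epsilon$, so (14) becomes

$$A\lesssim\min\{1,\ J\epsilon^2,\ \epsilon\sqrt B\}.$$

Together with (16), this gives $n\gtrsim J+\epsilon^{-2}$. Also $A\le2h^2+6\,\mathbb E\|F-Q^\pi\|_\mu^2$, so (16) proves the last claim of the proposition.

Since $n\gtrsim J$, (17) gives $A\gtrsim E_n/(B\log(1/\epsilon))$. Comparing this with each of the three upper bounds on $A$ yields

$$B\log(1/\epsilon)\gtrsim E_n+\frac J{n\epsilon^2}+\Big(\frac{E_n}\epsilon\Big)^{2/3}.$$

For the remaining term of $W^*$, take $N=\lceil C_1B\rceil$ with $C_1$ a large constant. If $h<12\epsilon$, then $B\gtrsim\epsilon^{-1/\tau}$. Otherwise (17) gives $A\ge3h^2$, and $A\le2h^2+18N\epsilon^2$ forces $N^{-2\tau}\lesssim N\epsilon^2$. In both cases $B\gtrsim\epsilon^{-2/(2\tau+1)}$. □

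## Appendix B. Supporting lemmas

**Lemma 1 (Matrix Chernoff; Tropp, 2012).** *Let $Z_1,\dots,Z_m$ be independent positive semidefinite $D\times D$ matrices with mean equal to the identity and norm at most $R$. Their average has smallest eigenvalue at least $1/2$, except with probability at most $De^{-m/(8R)}$.*

**Lemma 2.** *Let $\ell$ be even. Let $Z$ be a sum of centered, $\ell$-wise independent variables, each bounded by $R$, with total variance $v$. Then $|Z|\lesssim\sqrt{\ell v}+\ell R$ with probability at least $1-e^{-\ell}$.*

*Proof.* The moment $\mathbb EZ^\ell$ is the same as under full independence. In that case Bernstein's inequality gives $(\mathbb EZ^\ell)^{1/\ell}\lesssim\sqrt{\ell v}+\ell R$. Apply Markov's inequality. □

**Lemma 3 (Hesse et al., 2002).** *Circuits of majority and negation gates, with constant depth and $t^{O(1)}$ wires, compute the sum and the product of $t$ integers of $t$ bits. They also compute comparison, subtraction and division with remainder of two such integers.*

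For integer $z$ we have $1\{z\ge0\}=\sigma(z+1)-\sigma(z)$. On binary inputs, these circuits are therefore ReLU networks of comparable depth and size, with polynomially bounded integer weights.

**Lemma 4.** *If each of at most $e^B$ random variables $Z_g$ satisfies $\mathbb Ee^{Z_g}\le1$, then $\mathbb E\max_gZ_g\le B$.*

*Proof.* By Jensen's inequality, $\exp(\mathbb E\max_gZ_g)\le\sum_g\mathbb Ee^{Z_g}\le e^B$. □
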